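# Multilevel Automatic Debiasing: The Exact Root-n Threshold for Functionals of Nonparametric M-Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic debiased machine learning gives efficient inference on a functional of a nonparametric M-estimand when the M-estimand can be learned faster than $n^{-1/4}$. We determine how far this requirement can be lowered for losses and functionals that act pointwise. The answer is an explicit threshold in four indices: the smoothness of the M-estimand, of its Hessian Riesz representer and of the conditional risk, and the mean-square modulus of the loss gradient. Above the threshold, a multilevel estimator is asymptotically linear with the efficient influence function. It uses only evaluations of the loss gradient and the functional, starts from a uniformly consistent learner, and needs no smoothness of the covariate density. It allows nonsmooth losses, vector-valued M-estimands, misspecified additive models and orthogonal losses with nuisance functions. Below the threshold, we exhibit problems in which no estimator is root-$n$ consistent, for every value of the indices. One branch of the threshold is irrational: for a kinked loss whose conditional Hessian has two derivatives, the critical ratio of smoothness to dimension is $2-\sqrt3$, even if the representer is known.

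## 1 Introduction

Many statistical targets are averages of a function that minimizes a population risk. The function may be a regression, a conditional quantile, a treatment effect modifier, or a vector of covariate-dependent likelihood parameters. Plugging in a flexible fit leaves a bias that usually exceeds the standard error. Automatic debiased machine learning (autoDML) removes the leading part of this bias with a learned Riesz representer (Chernozhukov, Newey and Singh, 2022).

Van der Laan, Bibaut, Kallus and Luedtke (2025), henceforth LBKL, extended autoDML to general M-estimands by taking the representer in the Hessian inner product of the risk. Their main result, Theorem 3, shows that the one-step estimator is efficient under a product-rate condition, an empirical process condition and two $o_p(n^{-1/4})$ rate conditions. One rate concerns the nuisance function in the loss. The other concerns the M-estimand, and is waived only when the risk is quadratic and the functional is linear. For a Hölder function of $d$ variables, such a rate requires more than $d/2$ derivatives.

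Higher-order corrections relax this requirement for smooth functionals of conditional means. They use derivatives of the estimating function at individual observations. For a general loss these derivatives need not exist, even when the risk is very smooth. It is then unclear whether the classical thresholds survive. We show that they do not, and we find the thresholds that replace them.

### 1.1 Contributions of this work

Four indices describe the problem. A sieve of dimension $k$ approximates the M-estimand to order $k^{-s}$ and the representer to order $k^{-t}$, with $s,t>0$. For Hölder functions, $s$ and $t$ are smoothness divided by dimension. The conditional Hessian is Hölder of order $\gamma>0$ in the value of the M-estimand. The loss gradient is Hölder of order $\kappa\in(0,1]$ in mean square. Define

$$
s^*=\max\left\{\frac1{2\gamma},\ \ \frac12-(1-\nu)t,\ \ \frac1{2+2\sqrt{1-\nu}}\right\},
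\qquad \nu=\min\left\{1,\frac{1-\kappa}{\gamma}\right\}. \tag{1}
$$

Our results are the following.

1. If $s>s^*$, a multilevel estimator has the same expansion as in LBKL's main theorem (Theorem 1). Since $s^*<1/2$ whenever $\gamma>1$, any smoothness beyond a Lipschitz Hessian breaks the $n^{-1/4}$ barrier.
2. The improvement also applies to nuisance functions in an orthogonal loss, and to additive and partially linear working models that may be misspecified.
3. If $s<s^*$, root-$n$ estimation is impossible in general (Theorem 2). Hence (1) cannot be lowered for any $(t,\gamma,\kappa)$.

| Setting | Needed for an $o_p(n^{-1/4})$ rate | Threshold $s^*$ |
|---|---|---|
| Lipschitz Hessian: $\gamma=1$ | $s>1/2$ | $1/2$, for every $t>0$ |
| Smooth loss: $\kappa=1$, $\gamma\ge2$ | $s>1/2$ | $\max\{1/2-t,\ 1/4\}$ |
| Kinked loss: $\kappa=1/2$, $\gamma=2$ | $s>1/2$ | $\max\{1/2-3t/4,\ 2-\sqrt3\}$ |

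LBKL work in an abstract normed space. We treat losses that depend on the M-estimand through its value at the covariate, as in their Lemma 1 and their quantile example, and functionals of the same form. Our approximation conditions are in the supremum norm.

Section 2 gives an overview, Section 3 the conditions, Section 4 the estimator and Section 5 the theorems. All proofs are in the appendices.

## 2 Overview of the multilevel framework

### 2.1 Proposed approach

We observe $n$ independent copies of $Z\sim P_0$, which contains a covariate $X\in\mathcal X$. Let $\mathcal H$ be a linear space of bounded measurable functions $\mathcal X\to\mathbb R^q$. Let $g(z,u)\in\mathbb R^q$ be a gradient or subgradient of the loss in $u=\theta(x)$. The M-estimand $\theta_0\in\mathcal H$ satisfies

$$
E_0\big[v(X)^\top g(Z,\theta_0(X))\big]=0\qquad\text{for all }v\in\mathcal H. \tag{2}
$$

The target is $\Psi(P_0)=E_0[m(Z,\theta_0(X))]$. We use only (2), so $g$ need not be a gradient and need not have conditional mean zero.

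Write $f=(m,g)$, and let $F=(M,G)$ be given by $F(x,u)=E_0[f(Z,u)\mid X=x]$. The symbol $\partial$ denotes differentiation in $u$, and $F(\theta)$ is the function $x\mapsto F(x,\theta(x))$. With $H=\partial G(\theta_0)$, the Hessian Riesz representer $\alpha_0\in\mathcal H$ satisfies

$$
E_0\big[\partial M(\theta_0)\,v\big]=E_0\big[\alpha_0^\top Hv\big]\qquad\text{for all }v\in\mathcal H. \tag{3}
$$

Under the regularity conditions of their Theorem 2, LBKL show that the nonparametric efficient influence function is

$$
\chi_0(z)=m(z,\theta_0(x))-\alpha_0(x)^\top g(z,\theta_0(x))-\Psi(P_0).
$$

The idea of our estimator is as follows. We expand $f$ to second order around a pilot estimate and split the pilot's error into increments of increasing resolution. An increment at resolution $k$ has size $k^{-s}$ and can be estimated with noise $(k/n)^{1/2}$. Independent copies of these estimates prevent the noise from biasing the quadratic terms.

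The derivatives of $f$ are replaced by finite differences. A difference of order $r$ and step $h$ has bias $h^{\gamma+1-r}$ and noise $h^{\kappa-r}$. Coarse increments are large and precise, so they need a small step. Fine increments are small and noisy, so they need a large step. Each term therefore receives its own step.

Beyond an intermediate resolution, there may be no step that estimates the linear term well enough. For these finest increments we rely on (3), which removes the linear term, and subtract an estimate of the quadratic remainder.

### 2.2 Connections to classical theory

For $\kappa=1$, each branch of (1) has a classical counterpart. The condition $s>1/(2\gamma)$ has the form found by Ibragimov, Nemirovskii and Khas'minskii (1986) for finitely smooth functionals in white noise. The condition $s+t>1/2$ is that of Robins et al. (2008, 2009) for doubly robust functionals. The condition $s>1/4$ is that for quadratic and integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995).

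When $\kappa<1$, the last two branches move. Smoothness of the representer is discounted by the factor $1-\nu$, and $1/4$ increases to $1/(2+2\sqrt{1-\nu})$.

### 2.3 Examples

**Example 1 (smooth losses).** If $f$ is Lipschitz in $u$, then $\kappa=1$. This covers generalized linear models with bounded outcomes and LBKL's bivariate beta-geometric model. Treatment contrasts are covered by treating $(\theta(0,x),\theta(1,x))$ as a vector.

**Example 2 (nonsmooth losses).** If $q=1$ and $g$ is bounded and monotone in $u$, then
$$E_0[|g(Z,u)-g(Z,u')|^2\mid X]\lesssim|G(X,u)-G(X,u')|.$$
So the gradient of any such convex loss, including the quantile loss, has index at least $1/2$. For $|y-u|^{r}$ with $1\le r<3/2$, a bounded outcome and a bounded conditional density, one may take $\kappa=r-1/2$.

**Example 3 (orthogonal losses).** Suppose the loss also depends on $\eta_0(x)$, where $\eta_0\in\mathcal N$ solves its own equation of the form (2). Stack the two equations on $\mathcal H\times\mathcal N$. Then $H$ is block triangular, and Neyman orthogonality says that $E_0[v^\top H_{12}w]=0$ for $v\in\mathcal H$ and $w\in\mathcal N$. The stacked representer is therefore $(\alpha_0,0)$, and Condition A4 below can be checked block by block. Theorem 1 then asks for an approximation exponent $s>s^*$ for both $\theta_0$ and $\eta_0$, in place of the two $n^{-1/4}$ rates.

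### 2.4 Related work

Higher-order influence functions originate with Robins et al. (2008). Liu et al. (2017) removed the need for a smooth covariate density for doubly robust functionals. The closest recent estimators are those of Chernozhukov and Shi (2026a,b), which treat linear and smooth nonlinear functionals of conditional means. Zhang, Liu and Zhang (2026) allow equations that are nonsmooth in the target, such as a marginal quantile, with regressions and weights as nuisances. In our setting the nonsmooth argument is the infinite-dimensional nuisance itself.

Bonhomme et al. (2026) and Chetverikov, Sørensen and Tsyvinski (2026) construct higher-order orthogonal moments for vector nuisance parameters. Cattaneo and Jansson (2018) correct the leading bias from kernel first steps. The modulus $\kappa$ appears in the first-order theory of Chen, Linton and Van Keilegom (2003). Without structure such as a sieve, first-order estimators can be unimprovable (Balakrishnan, Kennedy and Wasserman, 2023).

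Several of our tools are borrowed. Taylor expansions evaluated at independent copies are used by Koltchinskii and Li (2023); see also Newey and Robins (2018) and Chang and Kuchibhotla (2026). Telescoping over levels is the device of multilevel Monte Carlo (Giles, 2008). Our linear solver is a stochastic Neumann series, as in Agarwal, Bullins and Hazan (2017). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and paired random signs (Robins et al., 2009). Robins et al. (2008) already raised the possibility that a rough design slows minimax rates.

To our knowledge, the threshold (1), the estimator that attains it, and the coupling of two scales in the lower bound for its third branch are new.

## 3 Conditions on the loss, the functional and the sieve

Put $\beta=\gamma+1$. The $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

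Let $\mu$ be a known probability measure on $\mathcal X$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Let $\mathcal H_k\subset\mathcal H$, for real $k\ge1$, be nested finite-dimensional spaces. Write $\Pi_k$ for the orthogonal projection onto $\mathcal H_k$ and $K_k(x,x')$ for its $q\times q$ kernel. The letter $C$ denotes constants.

**A1)** *(Representer.)* Equations (2) and (3) hold, $\|\alpha_0\|_\infty\le C$, and $X$ has a $\mu$-density $p\le C$.

**A2)** *(Smoothness of conditional means.)* For each $x$, the function $F(x,\cdot)$ has $C^\beta$ norm at most $C$ on the ball of radius $1/C$ around $\theta_0(x)$.

**A3)** *(Mean-square modulus.)* For $u,u'$ in that ball, and given $X=x$, we have $|f(Z,u)|\le C$ and
$$E_0[|f(Z,u)-f(Z,u')|^2\mid X=x]\le C|u-u'|^{2\kappa}.$$

**A4)** *(Stable sieve.)* For all $k$:

- (i) $\operatorname{tr}K_k(x,x)\le Ck$ and $\|\Pi_kw\|_\infty\le C\|w\|_\infty$. There is a set $\mathcal X_k$ of at most $Ck^C$ points such that $\|v\|_\infty\le C\max_{\mathcal X_k}|v|$ on $\mathcal H_k$.
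- (ii) $\langle v,pHv\rangle\ge\|v\|_2^2/C$ on $\mathcal H_k$.
- (iii) Let $Tv$ be either $\Pi_k(pHv)$ or $\Pi_k(pH^\top v)$. In some norm on $\mathcal H_k$ that is within a factor $C$ of $\|\cdot\|_\infty$, the operator $\mathrm{Id}-\omega T$ has norm at most $1-\omega/C$ for $0<\omega\le1/C$.

Neither $p$ nor $F$ needs to be continuous in $x$. The next lemma verifies A4 for unrestricted, additive and partially linear models.

**Lemma 1.** *Let $\mathcal X=\prod_{a=1}^A[0,1]^{d_a}$, let $\mu$ be Lebesgue measure, and let $E_1,\dots,E_A$ be subspaces of $\mathbb R^q$. Let $\mathcal H$ consist of the functions $v_0+\sum_av_a(x_a)$ with $v_0\in\mathbb R^q$ and $v_a$ bounded and $E_a$-valued. In $\mathcal H_k$, let $v_a$ be piecewise polynomial of a fixed degree on the finest dyadic partition with at most $k$ cubes. If $1/C\le p\le C$, $|H|\le C$ and $u^\top H(x)u\ge|u|^2/C$ for all $x,u$, then A4 holds.*

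## 4 Multilevel automatic debiased machine learning

### 4.1 Proposed estimator

**Levels.** Choose exponents $1/(2s+1)=c_0<c_1<\dots<c_J<1$ with $c_J\le1/(2s)$, an index $1\le I\le J$, and $\lambda\ge1$ with $\lambda(1-\kappa)<1$. Put $\iota=s\max_j(c_j-c_{j-1})$. We call this tuning *admissible* if $\iota\le\gamma(1-c_J)/2$ and

$$
e_*:=\min\Big\{(\beta\wedge3)c_0s,\ \ c_I(s+t),\ \ (c_I+c_J)s,\ \ c_Is+\tfrac12\lambda\gamma(1-c_I)\Big\}>\tfrac12+2\iota. \tag{4}
$$

**Lemma 2.** *If $s>s^*$, an admissible tuning exists.*

Define
$$
k_j=n^{c_j},\qquad b_j=k_j^{-s},\qquad \sigma_j=(k_j/n)^{1/2},\qquad h_j=\sigma_j^\lambda,\qquad h_{ij}=(\sigma_i\sigma_j)^{1/2}.
$$
Note that $b_j\le b_0=\sigma_0\le\sigma_j$.

**Finite differences.** For $r=1,2$, fix a finitely supported tensor-valued measure $\pi_r$ on the unit ball of $\mathbb R^q$ with $\int P\,d\pi_r=\partial^rP(0)$ for all polynomials $P$ of degree at most $\lceil\beta\rceil$. Differentiating an interpolation formula gives such a measure. For a pilot $\check\theta$, let $f^{(0)}(z)=f(z,\check\theta(x))$ and

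$$
f^{(1)}_j(z)=\frac1{h_j}\int f(z,\check\theta(x)+h_ju)\,\pi_1(du),\qquad
f^{(2)}_{ij}(z)=\frac1{h_{ij}^2}\int f(z,\check\theta(x)+h_{ij}u)\,\pi_2(du).
$$

If $\gamma\le1$, set $f^{(2)}_{ij}=0$ instead. The components of these functions are written $m_j^{(1)}$, $g_j^{(1)}$, and so on.

**Linear solver.** Take a function $y(z)\in\mathbb R^q$ and a fresh block $Z_1,\dots,Z_{n'}$ of the data. With $\omega=(\log n)^2/n$ and $v_0=0$, iterate

$$
v_l=v_{l-1}+\omega K_{k_j}(\cdot,X_l)\big\{y(Z_l)-g_j^{(1)}(Z_l)\,v_{l-1}(X_l)\big\}. \tag{5}
$$

Call the last iterate $\mathsf S_j(y)$. Define $\mathsf S_j^*(y)$ in the same way with $g_j^{(1)}$ transposed.

### 4.2 Cross-fitting and algorithm

Split the sample in half, and cut one half into $3J+4$ blocks of size $n'\asymp n$. Step 1, Step 2 and each call of the solver use separate blocks.

**Algorithm 1 (multilevel autoDML).**

1. *Initial learners.* Fit $\theta_n,\alpha_n\in\mathcal H$ by any method. The choice $\alpha_n=0$ is allowed.
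2. *Pilot.* Cut a block into $\lceil\log^3n\rceil$ equal batches, with empirical measures $P^{(l)}$. Starting from $\theta^{(0)}=\theta_n$, set
$$\theta^{(l)}=\theta^{(l-1)}-(\log n)^{-1}P^{(l)}\big[K_{k_0}(\cdot,X)\,g(Z,\theta^{(l-1)}(X))\big].$$
Let $\check\theta$ be the last iterate.
3. *Increments.* For $j=1,\dots,J$, set
$$\hat D_j=\mathsf S_j\Big(-g^{(0)}-\sum_{i<j}g_i^{(1)}\hat D_i\Big).$$
Repeat twice, with the same pilot, to obtain $(\hat D_j')$ and $(\hat D_j'')$.
4. *Representer.* Put $y_1^\top=m_I^{(1)}-\alpha_n^\top g_I^{(1)}$ and $\hat A=\alpha_n+\mathsf S_I^*(y_1)$. Then put
$$y_2^\top=y_1^\top+\sum_{i=1}^J\big(m^{(2)}_{iI}-\hat A^\top g^{(2)}_{iI}\big)[\hat D_i'',\cdot\,],\qquad \hat\alpha=\alpha_n+\mathsf S_I^*(y_2).$$
5. *Score.* Return $\hat\varphi=\hat m-\hat\alpha^\top\hat g$, where $\hat f=(\hat m,\hat g)$ is
$$
\hat f=f^{(0)}+\sum_{j\le I}f_j^{(1)}\hat D_j+\frac12\sum_{i,j\le I}f^{(2)}_{ij}[\hat D_i,\hat D_j']-\frac12\sum_{i,j>I}f^{(2)}_{ij}[\hat D_i,\hat D_j']. \tag{6}
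$$

Evaluate $\hat\varphi$ on the other half of the sample, and then exchange the halves. Let $\hat\psi_n$ and $\hat V_n$ be the sample mean and variance of the resulting $n$ scores.

## 5 Theoretical results

### 5.1 Asymptotic theory for multilevel autoDML

We assume that the following hold with probability tending to one.

**B1)** *(Consistent start.)* $\|\theta_n-\theta_0\|_\infty\le\delta_n$ for some sequence $\delta_n\to0$, and $\|\alpha_n\|_\infty\le C$.

**B2)** *(Approximation.)* In supremum norm, $\theta_0-\theta_n$ is within $Ck_j^{-s}$ of $\mathcal H_{k_j}$ for $0\le j\le J$, and $\alpha_0-\alpha_n$ is within $Ck_I^{-t}$ of $\mathcal H_{k_I}$.

**Theorem 1 (efficient estimation above the threshold).** *Let $s>s^*$ and fix an admissible tuning. Under A1–A4 and B1–B2,*
$$
\hat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2}),\qquad \hat V_n=P_0\chi_0^2+o_p(1).
$$
*Both statements are uniform over families of laws for which the conditions hold uniformly.*

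Consequently, Wald intervals are asymptotically valid if $P_0\chi_0^2>0$. Whenever $\chi_0$ is the efficient influence function, $\hat\psi_n$ is regular and efficient.

In the models of Lemma 1, suppose the components of $\theta_0$ and $\alpha_0$ are Hölder of orders $sd_a$ and $td_a$, and the polynomial degree is large enough. Then B1 and B2 hold with $\alpha_n=0$ and with $\theta_n$ equal to the projection on $\mathcal H_{k_0}$ of any uniformly consistent learner. That learner needs no rate.

At the other extreme, take $\mathcal H_k=\{0\}$. Then $\hat\psi_n$ is the cross-fitted one-step estimator. Suppose $\gamma\ge1$ and the two learners have uniform errors $n^{-a}$ and $n^{-b}$, with $1/4<a<1/2$ and $a+b>1/2$. The theorem applies with $c_I=c_J$ slightly above $1-2a$, $s=a/c_I$, $t=b/c_I$ and $\lambda=1$. A supremum-norm version of LBKL's rate conditions is thus the case of a trivial sieve.

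### 5.2 Sharpness of the threshold

Let $Z=(X,Y)$ with $X\in[0,1]^d$, let $q=1$, and let $\mathcal H$ be unrestricted. Take $g=g(y,u)$ and $m(z,u)=u$, so that $\Psi(P_0)=E_0\theta_0(X)$ and $\alpha_0=1/H$. Let $\mathcal P(C)$ be the set of laws such that:

- $1/C\le p\le C$ and $\|\theta_0\|_\infty\le1/2$;
- the bounds in A2 and A3 hold on $[-1,1]$, and $\partial G\ge1/C$ there;
- $\theta_0$ has $C^{sd}$ norm at most $C$, and $\alpha_0$ has $C^{td}$ norm at most $C$.

A lower bound requires a loss that is as rough as $\kappa$ permits. Fix $B\in C_c^\infty(-3/2,3/2)$ with $B(r)=r$ for $|r|\le1/4$ and $B=1$ on $[3/4,5/4]$. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**C1)** *(Richness.)* There are laws $Q_+,Q_-,Q_2$ of $Y$, and a measurable family $Q_{h,w}$ for small $h>0$ and $|w|$, under which $g$ satisfies the bounds of A3 on $[-1,1]$ uniformly. On that interval, the respective means of $g(Y,u)$ are
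$$1,\qquad -1,\qquad (2u+u^2)/3,\qquad u+whB(u/h).$$
Moreover, $\mathsf H^2(Q_{h,w},Q_{h,0})\lesssim w^2h^{2-2\kappa}$.

The absolute loss, with $g=\operatorname{sign}(u-y)$, satisfies C1 for $\kappa=1/2$. Take $Q_+$ uniform on $[-3,-2]$ and $Q_-$ uniform on $[2,3]$. Let $Q_2$ put weight $1/3$ on $Q_+$ and weight $2/3$ on the density $(1+y)/2$ on $[-1,1]$. Let $Q_{h,w}$ have density $\{1+wB'(y/h)\}/2$ on $[-1,1]$.

The loss with gradient $g(y,u)=y_0+y_1u+y_2u^2+y_3B(u/y_4)$ satisfies C1 for every $\kappa\in(0,1]$. The first three laws are point masses. Under $Q_{h,w}$, take $(y_0,y_1,y_2,y_4)=(0,1,0,h)$ and $y_3=\pm h^\kappa$ with probabilities $(1\pm wh^{1-\kappa})/2$.

**Theorem 2 (the threshold is exact).** *Fix $d\ge1$, $s,t,\gamma>0$ and $\kappa\in(0,1]$, and let $C$ be sufficiently large.*

*(a) If $s>s^*$, there is an estimator with $\hat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2})$ uniformly over $\mathcal P(C)$.*

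*(b) If $s<s^*$ and C1 holds, there is $\zeta>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\psi_n}\ \sup_{P\in\mathcal P(C)}P^n\big(|\tilde\psi_n-\Psi(P)|\ge n^{-1/2+\zeta}\big)\ge\frac12,
$$
*where the infimum is over all estimators. If $s$ is below the first or third entry of (1), this remains true on a subclass where $\alpha_0$ is a known constant.*

Taking $\gamma=1$ shows that the exponent $1/4$ in LBKL's rate condition cannot be improved under a Lipschitz Hessian alone.

## 6 Conclusion

For pointwise losses and functionals, the $n^{-1/4}$ conditions in the autoDML theorem can be replaced by $s>s^*$, and no smaller threshold holds in general. Particular problems, such as a linear functional with a quadratic risk, may need less.

We have not decided the boundary case $s=s^*$. The tuning uses known values of the four indices, and the estimator uses many data splits. Adaptation and finite-sample performance are not studied here.

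## Appendix A. Proofs for Sections 3 and 4

We use one elementary fact. If an operator on a Hilbert space has $\|T\|\le C$ and $\langle v,Tv\rangle\ge\|v\|^2/C$, then expanding the square gives

$$
\|\mathrm{Id}-\omega T\|\le1-\omega/(2C)\qquad\text{for }0<\omega\le C^{-3}. \tag{7}
$$

### A.1 Proof of Lemma 1

Let $\Pi^a$ be the projection onto the $E_a$-valued piecewise polynomials in $x_a$. Centered functions of different blocks are orthogonal, so
$$\Pi_kw=\int w\,d\mu+\sum_a\Big(\Pi^aw-\int\Pi^aw\,d\mu\Big).$$
Each $v\in\mathcal H_k$ is a polynomial of bounded degree on each of at most $k^A$ boxes. Part (i) follows by rescaling and equivalence of norms on polynomials. Part (ii) is immediate.

For (iii), fix a cube $S$ of block $a$, and let $\|\cdot\|_S$ be the $L^2$ norm under $\mu(\cdot\mid x_a\in S)$. The map $\Pi^a$ is an orthogonal projection for this norm too. For $v\in\mathcal H_k$, the function $v-\Pi^av$ does not depend on $x_a$, so $\|v-\Pi^av\|_S\le\|v\|_2$. Also,
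$$\Pi^aTv=\Pi^a(pH\,\Pi^av)+\Pi^a\{pH(v-\Pi^av)\}.$$
By (7), there are $C_1,C_2>0$ such that, for small $\omega$,
$$
\|\Pi^a(v-\omega Tv)\|_S\le(1-\omega/C_1)\|\Pi^av\|_S+C_2\omega\|v\|_2,\qquad
\|v-\omega Tv\|_2\le(1-\omega/C_1)\|v\|_2 .
$$
Hence $\mathrm{Id}-\omega T$ contracts the norm $\max_{a,S}\|\Pi^av\|_S+2C_1C_2\|v\|_2$ by the factor $1-\omega/(2C_1)$. This norm is equivalent to $\|v\|_\infty$ by the formula for $\Pi_k$. The same argument applies to $H^\top$. ∎

### A.2 Proof of Lemma 2

First suppose only that $1/(2\gamma)\le s\le1/2$. Then $\nu=(1-\kappa)/\gamma<2s\le1$, and
$$\bar c:=\frac{1-\nu}{1-2\nu s}\in\Big(\frac1{2s+1},1\Big].$$
Direct calculation gives

$$
\begin{aligned}
(1-2\nu s)(\bar c-c)&=1-c-\nu(1-2cs),\\
(1-2\nu s)\{\bar c(s+t)-\tfrac12\}&=s+(1-\nu)t-\tfrac12,\\
(1-2\nu s)\{(\bar c+1)s-\tfrac12\}&=\tfrac12\{4s^2(1-\nu)-(1-2s)^2\}.
\end{aligned} \tag{8}
$$

The second and third lines have the same signs as $s$ minus the second and third entries of (1), respectively.

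Now let $s>s^*$. Then $2\gamma s>1$ and $s>1/4$, so the first entry of (4) exceeds $1/2$. If $s>1/2$, take $c_I=c_J=1/(2s)$ and $\lambda=1$. The other entries then exceed $1/2$.

If $s\le1/2$, take $c_I$ just below $\bar c$ and $c_J\in(c_I,1)$ close to $1$. By (8), the second and third entries of (4) exceed $1/2$, and $(1-\kappa)(1-2c_Is)<\gamma(1-c_I)$. We can therefore choose $\lambda\ge1$ with $\lambda(1-\kappa)<1$ and $\lambda\gamma(1-c_I)>1-2c_Is$, which handles the fourth entry.

In both cases, insert enough intermediate exponents to make $\iota$ small. ∎

## Appendix B. Proof of Theorem 1

The symbols $\lessapprox$ and $\tilde O$ hide constants and powers of $\log n$. Order bounds on functions are in supremum norm. All bounds depend on $P_0$ only through the constants in the conditions, which gives the claimed uniformity. If $\gamma\le1$, read $\partial^2F$ as zero and delete all terms containing $h_{ij}$.

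### B.1 The pilot

**Lemma 3.** *With probability tending to one, $\Delta:=\theta_0-\check\theta$ satisfies $\|\Delta\|_\infty\lesssim b_0\log^2n$.*

*Proof.* By B2, choose $\theta^\circ\in\theta_n+\mathcal H_{k_0}$ within $Cb_0$ of $\theta_0$. Let $e_l=\theta^{(l)}-\theta^\circ\in\mathcal H_{k_0}$ and $\omega'=1/\log n$. Let $\xi_l$ be the $l$th batch average minus its mean given the past. While $e_{l-1}$ is small, (2) and A2 give
$$
e_l=(\mathrm{Id}-\omega'T)e_{l-1}-\omega'\xi_l+\omega'\,O\big(b_0+\|e_{l-1}\|_\infty^{\beta\wedge2}\big),\qquad Tv=\Pi_{k_0}(pHv).
$$

For fixed $x$, the summands of $\xi_l(x)$ are $O(k_0)$ and have variance $O(k_0)$. Each batch has order $n/\log^3n$ observations. Bernstein's inequality and a union bound over $\mathcal X_{k_0}$ give $\|\xi_l\|_\infty\lesssim b_0\log^2n$, with conditional probability at least $1-1/n$.

Let $\|\cdot\|$ be the norm in A4(iii). On this event, provided $\|e_{l-1}\|$ is below a small constant,
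$$\|e_l\|\le\{1-\omega'/(2C)\}\|e_{l-1}\|+C'\omega'b_0\log^2n.$$
Since $\|e_0\|\to0$, induction keeps every iterate below that constant. After $\lceil\log^3n\rceil$ steps, the contribution of $e_0$ is smaller than any power of $1/n$. ∎

From now on we condition on the first two blocks, and assume B1, B2 and the bound of Lemma 3. The symbol $E$ averages over the remaining blocks.

### B.2 Technical lemmas

Put $r_n=n^{2\iota-e_*}$ and $\rho_n=\sigma_J^{1-\lambda(1-\kappa)}\ge\sigma_J^\kappa$. Both $n^{1/2}r_n$ and $\rho_n$ are negative powers of $n$. By (4),

$$
b_0^{\beta\wedge3}\le r_n,\qquad b_I\max\{k_I^{-t},\,b_J,\,h_I^\gamma\}\le r_n. \tag{9}
$$

We also have $r_n\le n^{-1/2}\le b_J$. Since $c_J\le\min\{1,1/(2s)\}\le2c_0$, it follows that $b_0^{\beta\wedge2}\le b_J$.

A product of powers of $b_j$ and $\sigma_j$ is monotone in $j$, so it is largest at an endpoint. Together with $b_{j-1}\le n^\iota b_j$, this gives

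$$
\begin{aligned}
h_j^\gamma b_{j-1}&\le n^\iota\max\{b_0^\beta,\,h_I^\gamma b_I\}\le r_n &&(1\le j\le I),\\
h_i^\gamma b_{i-1}&\le n^\iota\max\{b_0^\beta,\,\sigma_j^\gamma b_j\}\le b_j &&(1\le i\le j\le J),\\
h_{ij}^{\gamma-1}b_{i-1}b_{j-1}&\le n^{2\iota}\max\{b_0^\beta,\,b_J^2\}\le r_n &&(1\le i,j\le J).
\end{aligned} \tag{10}
$$

The second line uses $n^\iota\sigma_J^\gamma\le1$. The third uses that $h_{ij}^{\gamma-1}b_ib_j$ is the geometric mean of $\sigma_i^{\gamma-1}b_i^2$ and $\sigma_j^{\gamma-1}b_j^2$.

Capital letters denote conditional means given $X$. Taylor's theorem and the exactness of $\pi_r$ give

$$
F_j^{(1)}=\partial F(\check\theta)+O(h_j^\gamma),\qquad F^{(2)}_{ij}=\partial^2F(\check\theta)+O(h_{ij}^{\gamma-1}). \tag{11}
$$

Since $\pi_r$ has total mass zero, A3 gives

$$
E_0[|f_j^{(1)}|^2\mid X]\lesssim h_j^{2\kappa-2}\le\frac{\rho_n^2}{\sigma_j^2},\qquad
E_0[|f_{ij}^{(2)}|^2\mid X]\lesssim h_{ij}^{2\kappa-4}\le\frac{\rho_n^2}{\sigma_i^2\sigma_j^2}. \tag{12}
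$$

For a random function $v$ on $\mathcal X$, define
$$\mathcal V(v)=\sup_{\|w\|_2\le1}\operatorname{Var}\langle w,v\rangle,\qquad\mathcal M(v)=\sup_xE|v(x)|^2.$$
Then $\mathcal V^{1/2}$ is a seminorm, and multiplication by a bounded deterministic function increases it by at most a constant factor. If $v-Ev\in\mathcal H_k$, the reproducing property and A4(i) give

$$
\mathcal M(v)\le\|Ev\|_\infty^2+Ck\,\mathcal V(v). \tag{13}
$$

The Efron–Stein inequality states that a function of independent variables $v,v'$ has variance at most $E\operatorname{Var}(\cdot\mid v')+E\operatorname{Var}(\cdot\mid v)$. For a bounded deterministic field $\Gamma(x)$ of bilinear maps, it yields

$$
\mathcal V(\Gamma[v,v'])\lesssim\mathcal V(v)\mathcal M(v')+\mathcal M(v)\mathcal V(v'). \tag{14}
$$

**Lemma 4 (solver).** *Let $y$ be a random function independent of the block used in (5). Put $\tilde y(x)=E_0[y(Z)\mid X=x]$ with $y$ held fixed, and suppose $E\,E_0[|y(Z)|^2\mid X=x]\le R^2$ for all $x$. For a deterministic $v^\circ\in\mathcal H_{k_j}$, let*
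$$\mathcal E=\big\|\Pi_{k_j}\{p(E\tilde y-G_j^{(1)}v^\circ)\}\big\|_\infty.$$
*Then $\hat v=\mathsf S_j(y)$ satisfies*
$$
\|E\hat v-v^\circ\|_\infty\lesssim\mathcal E+\frac{\|v^\circ\|_\infty}n,\qquad
\mathcal V(\hat v)\lessapprox\mathcal V(\tilde y)+\frac{R^2}n+\frac{\rho_n^2}{k_j}\big(\mathcal E+\|v^\circ\|_\infty\big)^2 .
$$
*The same holds for $\mathsf S_j^*$ with $G_j^{(1)}$ transposed.*

*Proof.* Let $T_jv=\Pi_{k_j}(pG_j^{(1)}v)$ and $U=\mathrm{Id}-\omega T_j$, acting on $\mathcal H_{k_j}$. By (11), $\|G_j^{(1)}-H\|_\infty\to0$. Thus A4 and (7) imply $\|U^l\|\lesssim e^{-l\omega/C}$ in both the supremum norm and $L^2$. In particular, $T_j^{-1}=\omega\sum_{l\ge0}U^l$ is bounded in both norms.

Let $v_*=T_j^{-1}\Pi_{k_j}(pE\tilde y)$. Then $\|v_*-v^\circ\|_\infty\lesssim\mathcal E$ and $Ev_l=v_*-U^lv_*$. Since $n'\omega\asymp\log^2n$, the first claim follows. We also get $\|Ev_l\|_\infty\lesssim\mathcal E+\|v^\circ\|_\infty$ for every $l$.

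Next write
$$
v_l=\omega\sum_{i=1}^lU^{l-i}\,\Pi_{k_j}(p\tilde y)+\omega\sum_{i=1}^lU^{l-i}\xi_i,
$$
where the $\xi_i$ are martingale differences given $y$. For $w\in\mathcal H_{k_j}$, the reproducing property and (12) give
$$
E\langle w,\xi_i\rangle^2\le E\big[|w(X_i)|^2\,|y(Z_i)-g_j^{(1)}(Z_i)v_{i-1}(X_i)|^2\big]
\lesssim\|w\|_2^2\Big\{R^2+\frac{\rho_n^2}{\sigma_j^2}\mathcal M(v_{i-1})\Big\}.
$$
Summing the geometric series gives
$$
\mathcal V(v_l)\lesssim\mathcal V(\tilde y)+\omega R^2+\omega\frac{\rho_n^2}{\sigma_j^2}\max_{i<l}\mathcal M(v_i).
$$
Now insert (13). The coefficient of $\max_i\mathcal V(v_i)$ on the right has order $\omega k_j\rho_n^2/\sigma_j^2=\rho_n^2\log^2n\to0$. Absorbing this term proves the second claim. ∎

### B.3 The increments and the representer

Let $D_j=E\hat D_j$ and $S_j=\sum_{i\le j}D_i$, with $S_0=0$.

**Lemma 5.** *For $1\le j\le J$,*
$$\|S_j-\Delta\|_\infty\lessapprox b_j,\qquad\|D_j\|_\infty\lessapprox b_{j-1},\qquad\mathcal V(\hat D_j)\lessapprox1/n,\qquad\mathcal M(\hat D_j)\lessapprox\sigma_j^2.$$

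*Proof.* We use induction on $j$. The first bound holds at $j=0$ by Lemma 3. Since $\check\theta-\theta_n\in\mathcal H_{k_0}$, B2 gives $\Delta_j\in\mathcal H_{k_j}$ within $Cb_j$ of $\Delta$. Apply Lemma 4 with $v^\circ=\Delta_j-S_{j-1}=\tilde O(b_{j-1})$.

We have
$$G(\check\theta)=G(\theta_0)-H\Delta+\tilde O(b_0^{\beta\wedge2}),\qquad G_i^{(1)}=H+\tilde O(b_0^{\gamma\wedge1}+h_i^\gamma).$$
Therefore
$$
E\tilde y-G_j^{(1)}v^\circ=-G(\theta_0)+H(\Delta-\Delta_j)+\tilde O\Big(b_0^{\beta\wedge2}+\sum_{i\le j}h_i^\gamma b_{i-1}\Big).
$$
By (2), $\Pi_{k_j}\{pG(\theta_0)\}=0$. So (10) gives $\mathcal E\lessapprox b_j$, and the first two bounds follow.

By (12) and the induction hypothesis, $R^2\lessapprox1$ and $\mathcal V(\tilde y)\lessapprox1/n$. Since $b_{j-1}^2/k_j\le1/n$, Lemma 4 gives the third bound. The fourth follows from (13). ∎

Put $N(x,u)=M(x,u)-\alpha_0(x)^\top G(x,u)$. Equation (3) says that

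$$
E_0[\partial N(\theta_0)\,v]=0\qquad\text{for all }v\in\mathcal H. \tag{15}
$$

**Lemma 6.** *We have $\|E\hat\alpha-\alpha_0\|_\infty\lessapprox r_n/b_I$ and $\mathcal V(\hat\alpha)\lessapprox\rho_n^2/k_I$. In particular, $\mathcal M(\hat\alpha-\alpha_0)$ is bounded by a negative power of $n$.*

*Proof.* By B2, choose $v^\circ\in\mathcal H_{k_I}$ with $\alpha_n+v^\circ=\alpha_0+O(k_I^{-t})$. Then $\|v^\circ\|_\infty\lesssim1$, and (11) gives

$$
\tilde y_1^\top-v^{\circ\top}G_I^{(1)}=\partial N(\check\theta)+O(k_I^{-t}+h_I^\gamma). \tag{16}
$$

Apply Lemma 4 with $R^2\lesssim\rho_n^2/\sigma_I^2$, and use (15). This yields
$$
\|E\hat A-\alpha_0\|_\infty\lessapprox k_I^{-t}+h_I^\gamma+b_0^{\gamma\wedge1},\qquad\mathcal V(\hat A)\lessapprox\rho_n^2/k_I,\qquad\mathcal M(\hat A)\lesssim1 .
$$
If $\gamma\le1$, then $\hat\alpha$ has the law of $\hat A$, and (9) proves both bounds.

Let $\gamma>1$. Since $\hat A$ and $(\hat D_i'')$ are independent,
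$$
E(\tilde y_2-\tilde y_1)^\top=\partial^2N(\check\theta)[S_J,\cdot\,]+\tilde O\Big(b_0\|E\hat A-\alpha_0\|_\infty+\sum_ih_{iI}^{\gamma-1}b_{i-1}\Big).
$$
By Taylor's theorem and Lemma 5,
$$\partial N(\check\theta)+\partial^2N(\check\theta)[S_J,\cdot\,]=\partial N(\theta_0)+\tilde O(b_0^{\gamma\wedge2}+b_J).$$
Combining these with (15) and (16), the second call of the solver has
$$
\mathcal E\lessapprox k_I^{-t}+h_I^\gamma+b_0^{\gamma\wedge2}+b_J+\sum_ih_{iI}^{\gamma-1}b_{i-1}\lesssim r_n/b_I,
$$
where the last step uses (9) and (10).

By (12) and Lemma 5, this call has $R^2\lessapprox\rho_n^2/\sigma_I^2$. By (14),
$$\mathcal V(\tilde y_2)\lessapprox\rho_n^2/k_I+1/n\lesssim\rho_n^2/k_I.$$
Lemma 4 gives both bounds. The final statement follows from (13) and $r_n/b_I\le n^{1/2}r_n$. ∎

### B.4 Completion of the proof

Let $\hat F=(\hat M,\hat G)$ be the conditional mean of $\hat f$ given $X$, with the training data held fixed. Put
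$$\Phi=P_0\hat\varphi=\int p\,(\hat M-\hat\alpha^\top\hat G)\,d\mu .$$
The three objects $\hat\alpha$, $(\hat D_j)$ and $(\hat D_j')$ are independent.

*Step 1: bias.* Let $W=\Delta-S_I\in\mathcal H$ and $W'=S_J-S_I$. By Lemma 5, $W=\tilde O(b_I)$ and $W-W'=\tilde O(b_J)$. From (6) and (9)–(11),
$$
\begin{aligned}
E\hat F&=F(\check\theta)+\partial F(\check\theta)S_I+\tfrac12\partial^2F(\check\theta)[S_I,S_I]-\tfrac12\partial^2F(\check\theta)[W',W']+\tilde O(r_n)\\
&=F(\theta_0-W)-\tfrac12\partial^2F(\check\theta)[W,W]+\tilde O(r_n).
\end{aligned}
$$
Expand $F(\theta_0-W)$ around $\theta_0$. The quadratic terms cancel up to $\tilde O(b_0^{\beta\wedge3})$, so

$$
E\hat F=F(\theta_0)-\partial F(\theta_0)W+\tilde O(r_n). \tag{17}
$$

Apply (2) with $v=E\hat\alpha$ and (3) with $v=W$. By Lemma 6,
$$
E\Phi-\Psi(P_0)=E_0\big[(E\hat\alpha-\alpha_0)^\top HW\big]+\tilde O(r_n)=\tilde O(r_n)=o(n^{-1/2}).
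$$

*Step 2: variance due to training.* By (2), $E[\Phi\mid\hat\alpha]$ equals a constant minus $\langle\hat\alpha,p\{E\hat G-G(\theta_0)\}\rangle$. By (17) and Lemma 6,
$$\operatorname{Var}E[\Phi\mid\hat\alpha]\lessapprox b_I^2\rho_n^2/k_I\le\rho_n^2/n .$$

We bound $E\operatorname{Var}(\Phi\mid\hat\alpha)$ by the Efron–Stein inequality. Given $\hat\alpha$ and $(\hat D_j')$, the variable $\Phi$ is a constant plus $\sum_j\langle w_j,\hat D_j\rangle$. By (15), we may subtract $p\,\partial N(\theta_0)^\top$ from $w_j$ for $j\le I$. After doing so, every weight satisfies
$$
|w_j|\lessapprox b_0^{\gamma\wedge1}+h_j^\gamma+|\hat\alpha-\alpha_0|+(1+|\hat\alpha|)\sum_i|\hat D_i'| .
$$
By Lemmas 5 and 6, $E\|w_j\|_2^2$ is bounded by a negative power of $n$. Since $\mathcal V(\hat D_j)\lessapprox1/n$, the expected conditional variance is $o(1/n)$.

Given $\hat\alpha$ and $(\hat D_j)$, the weights on the $\hat D_j'$ are bounded by $C(1+|\hat\alpha|)\sum_i|\hat D_i|$, and the same conclusion holds. Hence $\operatorname{Var}\Phi=o(1/n)$. With Step 1, this gives $\Phi=\Psi(P_0)+o_p(n^{-1/2})$.

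*Step 3: evaluation sample.* Let $\varphi_0=\chi_0+\Psi(P_0)$. By A3, (12) and Lemma 5, uniformly in $x$,
$$E\,E_0\big[|\hat f(Z)-f(Z,\theta_0(X))|^2\mid X=x\big]\lessapprox b_0^{2\kappa}+\rho_n^2.$$
Since $\hat\alpha$ is independent of $\hat f$, Lemma 6 gives $E\,P_0(\hat\varphi-\varphi_0)^2\to0$.

By Chebyshev's inequality, the average of $\hat\varphi-\varphi_0$ over the evaluation half is $\Phi-\Psi(P_0)+o_p(n^{-1/2})$. By Step 2, this is $o_p(n^{-1/2})$. Combining the two halves proves the expansion.

By Markov's inequality, the empirical mean square of $\hat\varphi-\varphi_0$ is $o_p(1)$ on each half. Since $\varphi_0$ is bounded, the claim about $\hat V_n$ follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Use the sieve of Lemma 1 with one block, and take $\alpha_n=0$. On each cube of the partition for $\mathcal H_{k_0}$, let $\theta_n$ minimize the absolute within-cube average of $g(Z_i,u)$ over a grid of mesh $1/\log n$ in $[-1,1]$.

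With probability tending to one, every cube contains order $n/k_0$ observations. By Hoeffding's inequality, all these averages are then within $o(1)$ of their expectations. For $x$ in the cube, the expectation is $a\{u-\theta_0(x)\}+o(1)$ for some $a\in[1/C,C]$. This gives B1. Piecewise Taylor approximation gives B2, and Theorem 1 proves (a).

### C.2 Reduction of the lower bound to testing

For $|v|\le A$, define
$$R[A,v]=\tfrac12(A-v)Q_++\tfrac12(A+v)Q_- .$$
This measure has mass $A$ and integrates $g$ to $-v$. We specify each law as the normalization of a measure $\Lambda(dx,dy)=\Lambda_x(dy)\,dx$ of total mass $2$ or $8$. In each case $\Lambda_x$ is a combination of the laws in C1, so A3 holds.

A Poisson process with intensity $n\Lambda$ has at least $n$ points with probability tending to one. It therefore suffices to prove the bound in the Poisson experiment. We also reveal which summand of $\Lambda_x$ generated each point and, for a summand $R$, whether it came from $Q_+$ or $Q_-$. This can only help the estimator.

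We construct two priors whose mixtures have total variation distance $o(1)$, and under which $\Psi$ concentrates around values separated by order $n^{-1/2+2\zeta}$. An estimator with error below $n^{-1/2+\zeta}$ would distinguish them, so (b) follows.

We use that $\mathsf H^2$ is subadditive over products. We also use that its value for two Poisson processes is at most its value for their intensities.

Fix $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$, $\int\phi=0$ and $\phi=1$ on some cube. Divide $[0,1]^d$ into $k$ equal dyadic cubes, and let $\phi_j$ be $\phi$ rescaled to cube $j$. Consider a function that vanishes near the cube boundaries and whose rescaled derivatives of each order are $O(\delta)$. Its $C^{sd}$ norm is $O(\delta k^s)$. This observation verifies every smoothness requirement in $x$ below. Smoothness in $u$ follows because $whB(u/h)$ has $C^\beta$ norm $O(|w|h^{-\gamma})$.

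### C.3 The first branch

Suppose $s<1/(2\gamma)$. Choose $k\asymp n^c$ with $1/(2s+1)<c<1/(2s\beta)$, and let $h=k^{-s}$. Fix a nonzero smooth $\chi\ge0$ supported where $\phi=1$. On cube $j$, set
$$
\Lambda_x=R[1,v]+Q_{h,w},\qquad v=h(1+U_j)\phi_j,\qquad w=h^\gamma\chi_j .
$$
The $U_j$ are independent Binomial$(L+1,1/2)$ variables, conditioned to be even under one prior and odd under the other. The two laws share their first $L$ moments, since a difference of order $L+1$ annihilates polynomials of degree $L$.

Here $2G(x,u)=u-v+whB(u/h)$. The function $B$ equals one near $1$ and zero near every larger integer. Hence, for large $n$,
$$\theta_0=v-hw\,1\{U_j=0\},\qquad\alpha_0=2,$$
and the laws belong to $\mathcal P(C)$.

Under the odd prior, $\Psi=0$. Under the even prior, the law of large numbers gives $\Psi=-h^\beta\{2^{-L}\int\chi+o_p(1)\}$. By the choice of $c$, $h^\beta$ exceeds $n^{-1/2}$ by a power of $n$.

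Only the summand $R[1,v]$ depends on $U_j$. On one cube, its likelihood ratios $\mathcal L_U$ against $v=0$ satisfy
$$E[\mathcal L_U\mathcal L_{U'}]=\exp\{\tau(1+U)(1+U')\},\qquad\tau=nh^2\|\phi\|_2^2/k.$$
Expand the exponential and use the matching moments. The difference of the two mixed likelihood ratios then has second moment $O(\tau^{L+1})$. The total variation distance over all cubes is therefore $O(k\tau^{(L+1)/2})$. Since $\tau$ decays as a power of $n$, this tends to zero for large $L$.

### C.4 Common setup for the other two branches

It remains to treat $1/(2\gamma)\le s<s^*$. Then $s<1/2$, $\gamma>1$, and (8) applies. At least one of the following cases holds.

- **Case II:** $\bar c(s+t)<1/2$. Choose $c>\bar c$ with $c(s+t)<1/2$.
- **Case III:** $(\bar c+1)s<1/2$. Choose $c>\bar c$ and $c'>\max\{c,1\}$ with $(c+c')s<1/2$.

Take $k\asymp n^c$ and, in Case III, $K\asymp n^{c'}$, both powers of $2^d$. Set
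$$\delta=k^{-s},\qquad a=n^{-1/2+2\zeta}/\delta,\qquad h=a^{1/\gamma}.$$
For small $\zeta$, we have $a\le k^{-t}$ in Case II and $a\le K^{-s}$ in Case III. In both cases,

$$
\delta+a=o(h),\qquad\frac{\delta}{\sqrt k}=o(\delta a),\qquad\frac{n^2\delta^2a^2h^{2-2\kappa}}k\to0. \tag{18}
$$

For the first two statements, $c>1/(2s+1)$ and $2\gamma s\ge1$ imply that $\delta^\beta$ and $\delta/\sqrt k$ are $O(n^{-1/2})$. Also $a=h^\gamma=o(h)$. For the third, the exponent of $n$ at $\zeta=0$ is $1-c-\nu(1-2cs)$, which is negative by (8).

Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. Put $\varepsilon_j'=\varepsilon_j$ under one prior and $\varepsilon_j'=-\varepsilon_j$ under the other. In both constructions, $\Psi$ is a sum of $k$ independent terms of size $O(\delta/k)$. By (18), it lies within $o_p(\delta a)$ of its prior mean.

The data in cube $j$ will split into two parts. The first part has density $\mathsf p_{\varepsilon_j'}$. Given the first, the second has density $\mathsf q_{\varepsilon_j}$. Let a bar denote the half-sum over the sign and a tilde the half-difference. The two mixtures are then $\bar{\mathsf p}\bar{\mathsf q}\pm\tilde{\mathsf p}\tilde{\mathsf q}$.

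We have $(\sqrt{x+y}-\sqrt{x-y})^2\le2y^2/x$ for $|y|\le x$. We also have $\tilde{\mathsf p}^2/\bar{\mathsf p}\le(\sqrt{\mathsf p_+}-\sqrt{\mathsf p_-})^2$, and likewise for $\mathsf q$. So the squared Hellinger distance between the mixtures on one cube is at most

$$
2\int\big(\sqrt{\mathsf p_+}-\sqrt{\mathsf p_-}\big)^2\,\mathsf H^2(\mathsf q_+,\mathsf q_-), \tag{19}
$$

where the integral is over the first part of the data.

### C.5 The second branch

In Case II, set on cube $j$
$$\Lambda_x=R[1,v]+Q_{h,w},\qquad v=\delta\varepsilon_j\phi_j,\qquad w=a\varepsilon_j'\phi_j .$$
Since $\delta=o(h)$, the root of $G$ lies where $B$ is linear. Thus $\theta_0=v/(1+w)$ and $\alpha_0=2/(1+w)$. Because $a\le k^{-t}$, the laws belong to $\mathcal P(C)$.

The two prior means of $\Psi$ are
$$\mp\,\delta a\int\frac{\phi^2}{1-a^2\phi^2},$$
which differ by order $\delta a$.

Take the points from $Q_{h,w}$ as the first part of the data and those from $R[1,v]$ as the second. By C1, the quantity (19) is $O\{(n/k)^2a^2h^{2-2\kappa}\delta^2\}$. Summing over the $k$ cubes and using (18) completes this case.

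### C.6 The third branch

In Case III, we cancel the change in the Hessian by a perturbation on a second, finer scale. Moment matching hides the sign of this perturbation.

*Construction.* Refine the partition into $K$ fine cubes with bumps $\tilde\phi_l$. Let $L$ be even. Let the $U_l$ be independent Binomial$(L+1,1/2)$ variables, independent of the signs. On fine cube $l$ inside coarse cube $j$, define
$$
v=\delta\varepsilon_j\phi_j,\qquad A=2+\frac{U_l\tilde\phi_l}{2(L+1)},\qquad v'=a\varepsilon_j'(-1)^{U_l}\phi_j\tilde\phi_l,\qquad\vartheta=A-\sqrt{A^2-2v'}.
$$
Then $3/2\le A\le5/2$, $A\vartheta-\vartheta^2/2=v'$ and $\vartheta=v'/A+O(a^2)$. Set

$$
\Lambda_x=R[A,Av]+R[1+4v,\tfrac12v^2]+R[2A-\tfrac32,v']+(A-1)\,Q_{h,-\vartheta/(A-1)}+\tfrac32Q_2 . \tag{20}
$$

This measure has mass $4(A+v)$, whose integral over $x$ is $8$. By C1,
$$
4(A+v)\,G(x,u)=Au+\tfrac12u^2-\vartheta hB(u/h)-Av-\tfrac12v^2-v'.
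$$
By (18), $B(u/h)=u/h$ near $u=v+\vartheta$. The right side vanishes at that point and has derivative $A+v$ there. Its derivative is at least $1/2-o(1)$ on $[-1,1]$. Therefore
$$\theta_0=v+\vartheta,\qquad\alpha_0=4,\qquad p=(A+v)/2 .$$
Since $\delta=k^{-s}$ and $a\le K^{-s}$, both $v$ and $\vartheta$ have bounded $C^{sd}$ norms. The laws belong to $\mathcal P(C)$.

*Separation.* We have
$$2\Psi=\int(A+v)v+\int A\vartheta+\int v\vartheta .$$
The first two integrals each involve only one of the two sign sequences, so their means agree under the two priors. For the third,
$$E[v\vartheta]=\pm\,\delta a\,\phi_j^2\,\tilde\phi_l\,E\big[(-1)^{U_l}/A\big]+O(\delta a^2).$$
With $y=\tilde\phi_l/(2L+2)$,
$$
E\big[(-1)^{U_l}/A\big]=2^{-L-1}\int_0^\infty e^{-2r}(1-e^{-ry})^{L+1}\,dr .
$$
Because $L$ is even, this has the sign of $\tilde\phi_l$. The coefficient of $\phi_j^2$ is thus the rescaling, to each fine cube, of one fixed nonnegative function that is not identically zero. Since $K/k\to\infty$, the prior means of $\Psi$ differ by order $\delta a$.

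*Indistinguishability.* Fix a coarse cube. Let the first part of the data consist of the locations of the $N_1$ points from the first summand of (20), together with all points from the last three summands. Its law depends only on $\varepsilon_j'$ and the $U_l$. Averaging over the $U_l$ gives $\mathsf p_\pm$.

The second part consists of the labels and outcomes of those $N_1$ points, together with the points from the second summand. The labels have probabilities $(1\mp v)/2$. Given the first part, the law of the second therefore depends only on $\varepsilon_j$, and
$$\mathsf H^2(\mathsf q_+,\mathsf q_-)\lesssim\delta^2(N_1+n/k).$$

Let $\mathsf p^0_\pm$ be defined like $\mathsf p_\pm$, but with $Q_{h,0}$ in the fourth summand. Given the $U_l$, the summands generate independent processes, and $EN_1=2n/k$. Joint convexity of $(\sqrt x-\sqrt y)^2$ and C1 give

$$
\int(N_1+n/k)\Big(\sqrt{\mathsf p_\pm}-\sqrt{\mathsf p^0_\pm}\Big)^2\lesssim(n/k)^2a^2h^{2-2\kappa}. \tag{21}
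$$

Now compare $\mathsf p_+^0$ and $\mathsf p_-^0$ on one fine cube. The intensity is affine in $U_l$ and $\xi=\varepsilon_j'(-1)^{U_l}$. Its total mass is constant because $\int\tilde\phi_l=0$. Since $\xi^2=1$, a configuration of at most $L$ points has likelihood $P_1(U_l)+\xi P_2(U_l)$, for polynomials $P_1,P_2$ of degree at most $L$. But $E[(-1)^{U_l}P_2(U_l)]=0$.

Hence $\mathsf p_+^0=\mathsf p_-^0$ unless some fine cube contains more than $L$ points. That event has probability at most $K(Cn/K)^{L+1}$. Since $c'>1$, the Cauchy–Schwarz inequality gives, for large $L$,

$$
\int(N_1+n/k)\Big(\sqrt{\mathsf p^0_+}-\sqrt{\mathsf p^0_-}\Big)^2=o(1/k). \tag{22}
$$

By (21), (22) and the triangle inequality, the quantity (19) is $O\{(n/k)^2\delta^2a^2h^{2-2\kappa}\}+o(1/k)$. Summing over the $k$ coarse cubes and applying (18) shows that the two mixtures have total variation distance $o(1)$.

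This proves (b). The representer is constant in the constructions of Sections C.3 and C.6, which gives the final assertion of the theorem. ∎
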